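# Nonsmooth finite-sum minimization from randomly sampled subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an average of $n$ convex, 1-Lipschitz functions on the unit ball of $\mathbb R^d$, when each query returns subgradients of a uniformly random component. The index of that component is either revealed or hidden; when it is hidden, a query may contain two points. We determine the number of queries needed for expected error $\varepsilon$, up to logarithmic factors, for all $n$, $d$ and $\varepsilon\le1/16$. For the Euclidean norm, it is
$$\min\big\{\varepsilon^{-2},\ n^2+\min\{\sqrt d/\varepsilon,\ nd\}\big\}$$
with hidden indices, and the same expression with $n$ in place of $n^2$ with revealed indices. Earlier methods give $\min\{\varepsilon^{-2},n^2d\}$ and $\min\{\varepsilon^{-2},nd\}$, respectively. We also determine the worst-case complexity over all norms. In both settings, hiding the indices has only an additive cost. Our algorithms rest on a one-sided form of variance reduction that needs no smoothness.

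*Keywords:* finite sums, nonsmooth convex optimization, oracle complexity, variance reduction, cutting planes

## 1. Introduction

Many learning algorithms access a training set by drawing a random example and computing a subgradient of its loss. For convex Lipschitz losses, stochastic subgradient descent (SGD) reaches error $\varepsilon$ after $O(\varepsilon^{-2})$ such draws. This is optimal when the examples come from an arbitrary distribution [1, 2]. A training set, however, is finite, and its examples eventually repeat. For smooth losses, variance reduction uses these repetitions to converge much faster [3].

In this paper, we ask how much finiteness helps when the losses are *not* smooth, as with hinge losses, absolute deviations and maxima over structured outputs. The learner chooses where to evaluate a subgradient, but not which of the $n$ components answers. In the *indexed* model, it is told which component was drawn. In the *anonymous* model, it is not. The latter describes, for example, data augmentation in which the augmented examples are not enumerated [4, 5].

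Arjevani [4] showed that anonymous sampling requires $\Omega(n^2)$ queries at high accuracy, including for Lipschitz components. Arjevani, Daniely, Jegelka and Lin [5] matched this up to a logarithm when the oracle returns the *entire* sampled function. They also gave first-order methods using two-point queries, but these require smoothness. Their main tool recovers a full gradient from $\tilde O(n^2)$ samples by rounding empirical frequencies. Combined with the center of gravity method [6, 7], it solves nonsmooth problems in $\tilde O(n^2d)$ queries. This leaves open whether the quadratic cost must be paid for every cut.

There is a gap in the indexed model as well. Woodworth and Srebro [8] proved a lower bound of $\Omega(n+\sqrt n/\varepsilon)$ for $\varepsilon=O(1/\sqrt n)$, and matched it up to a logarithm. Their lower bound needs a dimension that grows polynomially in $1/\varepsilon$, and their algorithm needs proximal oracles. With randomly sampled subgradients alone, the best upper bounds we know of are $O(\varepsilon^{-2})$ from SGD and $\tilde O(nd)$ from cutting planes.

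We close both gaps. Our contributions are the following.

- In the *Euclidean setting* (Section 3), we give an algorithm that uses $\tilde O(n+\sqrt d/\varepsilon)$ indexed queries or $\tilde O(n^2+\sqrt d/\varepsilon)$ anonymous queries. A second algorithm uses $\tilde O(n^2+nd)$ anonymous queries.
- We prove that the best of SGD and these two algorithms is optimal up to logarithmic factors among all randomized algorithms, for every $n$ and $d$.
- In the *general norm setting* (Section 4), we again obtain matching bounds. A further regime appears here, in which anonymity costs $n/\varepsilon$ queries.

We end this section by relating our techniques to earlier ones. Subtracting a component's gradient at an anchor point is the idea of SVRG [3], and rounding frequencies is due to [5]. The usual analysis of SVRG bounds the variance of a gradient difference by smoothness. Without smoothness, that variance need not shrink at all. We bound only the *positive part* of the difference in the direction of the minimizer, and design updates whose error depends on this part alone.

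Our first algorithm is a continuous exponential weights method (see [9]) with a hinge added to the linear loss. It is related to low-regret cutting planes [10], density updates for contextual search [11], and truncated models [12]. If all components share a minimizer, the problem reduces to the cutting-plane game of [10], for which we claim no new result. Our second algorithm uses accuracy certificates in the sense of [13]. The lower bounds adapt the coin constructions of [2, 4] and the maximum of signed coordinates from [1, 14].

## 2. Problem Formulation

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Let $X$ be a compact convex subset of its unit ball with nonempty interior. An *instance* consists of convex 1-Lipschitz functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, together with fixed measurable selections $g_i(x)\in\partial f_i(x)$. Thus $\|g_i(x)\|_*\le1$. We write
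$$F=\frac1n\sum_{i=1}^nf_i,\qquad g=\frac1n\sum_{i=1}^ng_i,$$
and fix a minimizer $x^*$ of $F$ on $X$. The learner knows $n$, the norm and $X$.

A *query* consists of up to $B$ points of $X$. The oracle draws $i\in[n]$ uniformly, independently of the past, and returns $f_i$ and $g_i$ at these points. In the indexed model it also returns $i$. The anonymous model is the stochastic first-order oracle of [5]. We treat $B$ as a constant, with $B\ge1$ in the indexed model and $B\ge2$ in the anonymous model.

The *complexity* $\mathcal T(n,d,\varepsilon)$ is the least $T$ for which some randomized algorithm, using at most $T$ queries, returns $\hat x\in X$ with
$$\mathbb E F(\hat x)-F(x^*)\le\varepsilon$$
for every $X$ and every instance. In the Euclidean setting the norm is $\ell_2$. In the general norm setting we also take the worst case over norms. Throughout, $0<\varepsilon\le1/16$, $\Lambda=\log(nd/\varepsilon)$ and $s_+=\max\{s,0\}$. A tilde hides powers of $\Lambda$.

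**Remark:** We count queries, not arithmetic operations. Our algorithms compute means of log-concave densities, and we have not optimized their constants. They never use function values, although the lower bounds allow them.

**Remark:** As in [5], our anonymous algorithms use two points per query. The lower bounds also hold for anonymous one-point queries. We do not determine whether they are attained in that more restrictive model when SGD is not already optimal.

Sections 3 and 4 treat the two settings in turn. Deferred proofs, and the published facts that we use, are in the appendices.

### Summary of main results

In Tables 1 and 2, each entry in the last column is both an upper and a lower bound, up to logarithmic factors. The middle column is the better of SGD and cutting planes with full subgradients.

**Table 1: Euclidean setting (Theorems 6 and 7)**

| Model | Earlier upper bound | Complexity |
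|---|---|---|
| Indexed | $\min\{\varepsilon^{-2},nd\}$ | $\min\{\varepsilon^{-2},\ n+\min\{\sqrt d/\varepsilon,nd\}\}$ |
| Anonymous | $\min\{\varepsilon^{-2},n^2d\}$ | $\min\{\varepsilon^{-2},\ n^2+\min\{\sqrt d/\varepsilon,nd\}\}$ |

**Table 2: General norm setting (Theorems 9 and 10)**

| Model | Earlier upper bound | Complexity |
|---|---|---|
| Indexed | $\min\{d\varepsilon^{-2},nd\}$ | $\min\{d\varepsilon^{-2},\ n+d\min\{1/\varepsilon,n\}\}$ |
| Anonymous | $\min\{d\varepsilon^{-2},n^2d\}$ | $\min\{d\varepsilon^{-2},\ (n+d)\min\{1/\varepsilon,n\}\}$ |

The improvements are polynomial. In Table 1, taking $d=n$ and $\varepsilon=1/n$ reduces the indexed bound from $n^2$ to $n^{3/2}$. Taking $d=n^2$ and $\varepsilon=n^{-2}$ reduces the anonymous bound from $n^4$ to $n^3$.

## 3. Euclidean Setting

In this section the norm is $\ell_2$. We keep the notation $\|\cdot\|_*$ because Lemma 1, Lemma 2 and Theorem 5 hold for every norm, and are used again in Section 4.

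### 3.1. Algorithms

We measure progress by
$$\Phi(x)=\langle g(x),x-x^*\rangle,\qquad\text{which satisfies}\qquad 0\le F(x)-F(x^*)\le\Phi(x)\le2. \tag{1}$$
The following inequality replaces the variance bound of the smooth theory.

**Lemma 1.** *For all $a,x\in X$,*
$$\frac1n\sum_{i=1}^n\langle g_i(x)-g_i(a),\,x^*-x\rangle_+\le\Phi(a).$$

*Proof.* The subgradient inequalities at $x$ and at $a$ give
$$\langle g_i(x),x^*-x\rangle\le f_i(x^*)-f_i(x)\le f_i(x^*)-f_i(a)-\langle g_i(a),x-a\rangle.$$
Subtracting $\langle g_i(a),x^*-x\rangle$, we get
$$\langle g_i(x)-g_i(a),x^*-x\rangle\le f_i(x^*)-f_i(a)-\langle g_i(a),x^*-a\rangle.$$
The right side is nonnegative, so it also bounds the positive part of the left side. Its average over $i$ is $F(x^*)-F(a)+\Phi(a)\le\Phi(a)$. ∎

The bound does not depend on $x$, so one good point $a$ controls all later queries. Our algorithms therefore run in stages. A stage receives an *anchor* $a\in X$ and a tolerance $\theta\in(0,1]$, and returns a new anchor $a^+$.

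**Anchor step:** Each stage first computes a vector $w$ with
$$\|w-g(a)\|_*\le\theta/16. \tag{2}$$
Afterwards it uses only *difference samples*. A difference sample at $x$ is $g_i(x)-g_i(a)$ for a fresh uniform $i$. In the anonymous model, this is one query at $(x,a)$. In the indexed model, it is one query at $x$, provided that all the $g_i(a)$ have been stored.

**Lemma 2.** *There is a procedure that, with probability at least $1-\theta/16$, achieves (2) and, in the indexed model, stores every $g_i(a)$. It uses $O(n\log(32n/\theta))$ indexed queries or $O(n\min\{n,1/\theta\}\log(32n/\theta))$ anonymous queries.*

The proof, which refines the rounding argument of [5], is in Appendix A. We next give two ways to complete a stage.

**Soft cuts:** The first maintains a log-concave weight function on $X$ and queries at a weighted mean. Its update uses the convex, positively homogeneous function
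$$\psi(s)=s+\tfrac14s_+.$$

> **Algorithm 1: Soft cuts** (input $a,w,\theta$)
>
> 1. Set $\rho=\theta/64$, $\eta=\sqrt d/6000$ and $R=\lceil 8d\log(2/\rho)/(\eta\theta)\rceil$.
> 2. Set $W_0(u)=e^{-d\|u\|_2^2/2}\,\mathbf 1_X(u)$.
> 3. For $t=1,\dots,R$:
>    - Let $x_t$ be the mean of the density $p_t(u)\propto W_{t-1}(u)e^{-\eta\langle w,u\rangle}$.
>    - Draw a difference sample $y_t$ at $x_t$.
>    - Set $L_t(u)=\langle w,u-x_t\rangle+\psi(\langle y_t,u-x_t\rangle)$ and $W_t=W_{t-1}e^{-\eta L_t}$.
> 4. Return $a^+=x_t$ for a uniformly random $t\in[R]$.

With a linear loss, exponential weights incurs a second-order cost in every round. The hinge in $\psi$ produces a first-order gain that covers this cost. The step size $\eta$ can then be chosen independently of the target accuracy.

**Lemma 3.** *If a real log-concave random variable $Y$ has mean zero and standard deviation $\sigma\le1/3000$, then $\mathbb Ee^{-\psi(Y)}\le1$.*

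*Proof.* We may assume $\sigma>0$. Integrating the tail bound in Lemma 11(a) gives $\mathbb E|Y|^k\le e\,k!\,\sigma^k$ for all $k\ge1$. By Cauchy–Schwarz, $\sigma^4\le\mathbb E|Y|\cdot\mathbb E|Y|^3$, so $\mathbb E|Y|\ge\sigma/(6e)$. Since $Y$ is centered,
$$\mathbb E\psi(Y)=\tfrac18\mathbb E|Y|\ge\frac{\sigma}{48e}.$$
Expanding the exponential and using $|\psi(s)|\le2|s|$,
$$\mathbb Ee^{-\psi(Y)}\le1-\frac{\sigma}{48e}+e\sum_{k\ge2}(2\sigma)^k\le1-\frac\sigma{48e}+8e\sigma^2.$$
This is at most 1 because $384e^2<3000$. ∎

**Theorem 4.** *If (2) holds, Algorithm 1 uses $O(\sqrt d\,\theta^{-1}\log(128/\theta))$ difference samples and satisfies*
$$\mathbb E\Phi(a^+)\le\tfrac14\Phi(a)+\tfrac38\theta. \tag{3}$$

*Proof.* We first show that the total weight never increases, whatever samples are drawn. Put
$$Z_t=\int W_t,\qquad Z_t'=\int W_{t-1}(u)e^{-\eta\langle w,u-x_t\rangle}\,du.$$
Since $p_t$ has mean $x_t$, Jensen's inequality gives
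$$Z_{t-1}=Z_t'\;\mathbb E_{u\sim p_t}e^{\eta\langle w,u-x_t\rangle}\ge Z_t'.$$
For fixed $y_t$, let $Y=\eta\langle y_t,u-x_t\rangle$ with $u\sim p_t$. Then $Z_t=Z_t'\,\mathbb Ee^{-\psi(Y)}$.

Each $L_s$ is convex, so $p_t$ is $e^{-d\|u\|_2^2/2}$ times a log-concave function. Hence $Y$ is centered and log-concave. Since $\|y_t\|_2\le2$, Lemma 11(b) gives
$$\operatorname{Var}Y\le4\eta^2/d=3000^{-2}. \tag{4}$$
By Lemma 3, $Z_t\le Z_t'\le Z_{t-1}$. Consequently $Z_R\le Z_0\le\operatorname{vol}(X)$.

Next we bound $Z_R$ from below. By (2), $\|w\|_*\le17/16$, so each $L_t$ is 4-Lipschitz. The set $(1-\rho)x^*+\rho X$ lies in $X$, has volume $\rho^d\operatorname{vol}(X)$, and is within distance $2\rho$ of $x^*$. Also $W_0\ge e^{-d/2}$ on $X$. Therefore
$$Z_R\ge\rho^d\operatorname{vol}(X)\exp\Big(-\frac d2-\eta\sum_{t=1}^RL_t(x^*)-8\eta\rho R\Big).$$
Comparing the two bounds on $Z_R$,
$$-\frac1R\sum_{t=1}^RL_t(x^*)\le\frac{d\log(2/\rho)}{\eta R}+8\rho\le\frac\theta4. \tag{5}$$

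Finally, write
$$-L_t(x^*)=\langle w+y_t,x_t-x^*\rangle-\tfrac14\langle y_t,x^*-x_t\rangle_+.$$
Given the past, $x_t$ is fixed and $y_t$ has mean $g(x_t)-g(a)$. By (2) and Lemma 1, the conditional expectation of $-L_t(x^*)$ is at least $\Phi(x_t)-\theta/8-\Phi(a)/4$. Taking expectations in (5) proves (3). ∎

**Hard cuts:** At very high accuracy, it is cheaper to average many samples and discard a halfspace. A batch of $\tilde O(n)$ samples gets the weight of each component right only up to a constant factor. We inflate the batch average so that all these errors have the same sign, which lets us apply Lemma 1.

> **Algorithm 2: Hard cuts** (input $a,w,\theta$)
>
> 1. Set $\rho=\theta/64$, $N=\lceil3d\log(1/\rho)\rceil$, $m=\lceil243n\log(32nN/\theta)\rceil$ and $K_0=X$.
> 2. For $t=1,\dots,N$:
>    - Let $x_t$ be the centroid of $K_{t-1}$.
>    - Let $\bar y_t$ be the average of $m$ difference samples at $x_t$, and set $\hat g_t=w+\frac98\bar y_t$.
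>    - Set $K_t=\{u\in K_{t-1}:\langle\hat g_t,u-x_t\rangle\le0\}$.
> 3. Find a probability vector $\lambda$ minimizing $\max_{u\in X}\sum_t\lambda_t\langle\hat g_t,x_t-u\rangle$.
> 4. Return $a^+=x_t$ with probability $\lambda_t$.

**Theorem 5.** *For any norm, if (2) holds, Algorithm 2 uses $Nm$ difference samples and satisfies (3).*

The proof is in Appendix B. It does not require $x^*$ to survive the cuts. Combining the stages gives our upper bound.

**Theorem 6.** *In the Euclidean setting, let $A=n$ in the indexed model and $A=n^2$ in the anonymous model. Then*
$$\mathcal T(n,d,\varepsilon)=O\Big(\min\big\{\varepsilon^{-2},\ A\Lambda^2+\min\{\Lambda\sqrt d/\varepsilon,\ nd\Lambda^3\}\big\}\Big).$$

*Proof.* The first bound is attained by SGD (Lemma 11(e)). For the others, put $\theta_j=2^{1-j}$ and $J=\lceil\log_2(2/\varepsilon)\rceil$, and start from any $a_0\in X$. For $j=1,\dots,J$, run the anchor step at $a_{j-1}$ with tolerance $\theta_j$. Then run Algorithm 1 or Algorithm 2 to obtain $a_j$.

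The anchor step fails with probability at most $\theta_j/16$, and even then $\Phi(a_j)\le2$. Thus (3) gives
$$\mathbb E\Phi(a_j)\le\tfrac14\mathbb E\Phi(a_{j-1})+\tfrac12\theta_j.$$
Since $\Phi(a_0)\le\theta_0$, induction yields $\mathbb E\Phi(a_j)\le\theta_j$. By (1), the expected error of $a_J$ is at most $\theta_J\le\varepsilon$.

We have $J=O(\Lambda)$ and $\sum_j1/\theta_j=O(1/\varepsilon)$. The anchor steps therefore use $O(A\Lambda^2)$ queries in total. The remaining steps use $O(\Lambda\sqrt d/\varepsilon)$ queries with soft cuts, or $O(nd\Lambda^3)$ with hard cuts. ∎

### 3.2. Lower Bounds

We now show that every term in Theorem 6 is necessary.

**Theorem 7.** *In the Euclidean setting, with $A$ as in Theorem 6,*
$$\mathcal T(n,d,\varepsilon)=\Omega\Big(\min\big\{\varepsilon^{-2},\ A+\min\{\sqrt d/\varepsilon,\ nd\}\big\}\Big).$$

The proof uses the following lemma, proved in Appendix C. Its three parts reflect three obstacles: informative components can be rare, some components remain unseen, and anonymous copies are hard to count.

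**Lemma 8.** *Let $X$ be the unit ball of $\ell_2$ (the ball) or of $\ell_\infty$ (the cube). Let $k\le d$, $q$, $\ell$ and $h$ be positive integers. In (b) and (c), assume $k=1$ if $X$ is the ball. The worst-case expected error of any algorithm making $T$ queries is bounded below as follows.*

*(a) In either model, if $q\le n$ and $T\le nk/(4Bq)$, the error is at least $q/(4n\sqrt k)$ on the ball and $q/(4n)$ on the cube.*

*(b) In either model, if $k\ell\le n$ and $T\le k\ell/8$, the error is at least $1/\sqrt{32\ell}$.*

*(c) In the anonymous model, if $k(2h+q)\le n$ and $T\le nh/(2q^2)$, the error is at least $kq/(2n)$.*

*Proof of Theorem 7.* Let $M=\lfloor1/(64\varepsilon^2)\rfloor$, so that $M\ge1/(128\varepsilon^2)$.

In (a), take $k=\min\{d,M\}$ and $q=\lfloor4n\varepsilon\sqrt k\rfloor+1$. Then $q\le\lfloor n/2\rfloor+1\le n$, and the error exceeds $\varepsilon$. Hence
$$\mathcal T>\frac{nk}{4Bq}\ge\frac1{8B}\min\Big\{nk,\frac{\sqrt k}{4\varepsilon}\Big\}=\Omega\big(\min\{\varepsilon^{-2},\sqrt d/\varepsilon,nd\}\big). \tag{6}$$

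In (b), take $k=1$ and $\ell=\min\{n,M\}$. The error exceeds $\varepsilon$, so $\mathcal T=\Omega(\min\{n,\varepsilon^{-2}\})$ in both models.

For (c), assume $n\ge8$. For later use, we allow any $k\le2n\varepsilon+1$ permitted by the lemma. Set
$$q=\lfloor2n\varepsilon/k\rfloor+1,\qquad h=\lfloor n/(4k)\rfloor.$$
Since $\varepsilon\le1/16$, we have $k\le n/4$, and so $h\ge n/(8k)$. Also $2n\varepsilon<kq\le2n\varepsilon+k\le n/2$. Thus $k(2h+q)\le n$ and the error exceeds $\varepsilon$. It follows that
$$\mathcal T>\frac{n^2}{16kq^2}\ge\frac1{256}\min\Big\{\frac{n^2}k,\frac k{\varepsilon^2}\Big\}. \tag{7}$$
With $k=1$, this gives $\Omega(\min\{n^2,\varepsilon^{-2}\})$ in the anonymous model. For $n<8$, the same order follows from (b).

In each model we therefore have $\mathcal T=\Omega(\min\{A,\varepsilon^{-2}\})$. Taking the larger of this bound and (6) proves the theorem. ∎

Theorems 6 and 7 locate, up to logarithmic factors, the accuracy at which SGD stops being optimal. This happens at $1/\varepsilon\approx\max\{\sqrt n,\sqrt d\}$ with indices, and at $1/\varepsilon\approx\max\{n,\sqrt d\}$ without them.

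## 4. General Norm Setting

We now allow an arbitrary norm. SGD is slower here by a factor of $d$, so it becomes worthwhile to exploit finiteness before exact multiplicities can be recovered. In this section, let
$$A'=n\quad\text{(indexed model)},\qquad A'=n\min\{n,1/\varepsilon\}\quad\text{(anonymous model)}.$$

### 4.1. Algorithms

The anchor step and Algorithm 2 are unchanged. In Algorithm 1, we use $W_0=\mathbf 1_X$ and $\eta=1/6000$, with $R$ given by the same formula.

**Theorem 9.** *In the general norm setting,*
$$\mathcal T(n,d,\varepsilon)=O\Big(\min\big\{d\varepsilon^{-2},\ A'\Lambda^2+\min\{\Lambda d/\varepsilon,\ nd\Lambda^3\}\big\}\Big).$$

*Proof.* By Lemma 11(d), there is a Euclidean norm whose unit ball contains $X$ and in which each $f_i$ is $\sqrt d$-Lipschitz. SGD in this norm gives the first bound.

Consider the modified Algorithm 1. Since $|\langle y_t,u\rangle|\le2$ on $X$, we can replace (4) by
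$$\operatorname{Var}Y\le4\eta^2=3000^{-2}.$$
The rest of the proof of Theorem 4 holds for any norm. The only properties of $W_0$ that it uses are log-concavity and $e^{-d/2}\le W_0\le1$ on $X$. So (3) holds with $O(d\theta^{-1}\log(128/\theta))$ difference samples.

We now combine the stages as in Theorem 6. By Lemma 2, the anchor steps cost $O(A'\Lambda^2)$ queries. Soft cuts cost $O(\Lambda d/\varepsilon)$ queries, and hard cuts cost $O(nd\Lambda^3)$. ∎

### 4.2. Lower Bounds

The cube is a worst case for all the terms at once.

**Theorem 10.** *In the general norm setting, already for $\ell_\infty$ and $X=[-1,1]^d$,*
$$\mathcal T(n,d,\varepsilon)=\Omega\Big(\min\big\{d\varepsilon^{-2},\ A'+\min\{d/\varepsilon,\ nd\}\big\}\Big).$$

*Proof.* Lemma 8(a) with $k=d$ and $q=\lfloor4n\varepsilon\rfloor+1$ gives $\mathcal T=\Omega(\min\{d/\varepsilon,nd\})$.

In Lemma 8(b), take $\ell=\min\{n,\lfloor1/(64\varepsilon^2)\rfloor\}$ and $k=\min\{d,\lfloor n/\ell\rfloor\}$. The error exceeds $\varepsilon$, and $k\ell\ge\min\{d\ell,n/2\}$. Thus $\mathcal T=\Omega(\min\{n,d\varepsilon^{-2}\})$ in both models.

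In the anonymous model with $n\ge8$, apply (7) with $k=\min\{d,\lfloor2n\varepsilon\rfloor+1\}$. We have
$$\frac{n^2}k\ge\frac12\min\Big\{n^2,\frac n{2\varepsilon}\Big\},\qquad\frac k{\varepsilon^2}\ge\min\Big\{\frac d{\varepsilon^2},\frac{2n}\varepsilon\Big\}.$$
Hence $\mathcal T=\Omega(\min\{A',d\varepsilon^{-2}\})$. For $n<8$, this follows from the previous paragraph. Taking the largest of these bounds completes the proof. ∎

## Appendix A. Proof of Lemma 2

In the indexed model, query $a$ a total of $\lceil n\log(16n/\theta)\rceil$ times. By a union bound, some index is missed with probability at most $\theta/16$. Store the observed $g_i(a)$, using zero for any missed index, and let $w$ be the average of the $n$ stored vectors.

In the anonymous model, set
$$k=\min\{n,\lceil8/\theta\rceil\},\qquad Q=\lceil48nk\log(32n/\theta)\rceil,$$
and query $a$ a total of $Q$ times. For each distinct vector $v$ among $g_1(a),\dots,g_n(a)$, let $n_v$ be its multiplicity and $Q_v$ the number of times it is observed. Put $\tilde n_v=nQ_v/Q$, and let $\hat n_v$ be a nearest integer to $\tilde n_v$. Return
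$$w=\frac1n\sum_v\hat n_vv.$$
Unobserved vectors contribute zero, so the learner can compute $w$.

Apply Lemma 11(f) to $Q_v$ with $\beta=1/(4\sqrt{kn_v})$, and take a union bound over $v$. With probability at least $1-2ne^{-Q/(48nk)}\ge1-\theta/16$,
$$|\tilde n_v-n_v|\le\tfrac14\sqrt{n_v/k}\quad\text{for all }v.$$
Assume this event. If $n_v\le k$, rounding recovers $n_v$ exactly. In particular, $w=g(a)$ when $k=n$.

If $n_v>k$, then $|\hat n_v-\tilde n_v|\le|n_v-\tilde n_v|$ because $n_v$ is an integer. Hence
$$|\hat n_v-n_v|\le\tfrac12\sqrt{n_v/k}\le\frac{n_v}{2k}.$$
When $k<n$, summing over $v$ gives $\|w-g(a)\|_*\le1/(2k)\le\theta/16$. ∎

## Appendix B. Proof of Theorem 5

We first show that, whatever samples are drawn,
$$\max_{u\in X}\sum_{t=1}^N\lambda_t\langle\hat g_t,x_t-u\rangle\le\theta/8. \tag{8}$$
If some $\hat g_t=0$, a point mass on that $t$ gives the value zero, so (8) holds. Otherwise, by Lemma 11(c), each $K_t$ has positive volume and
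$$\operatorname{vol}(K_N)\le(1-1/e)^N\operatorname{vol}(X)<\rho^d\operatorname{vol}(X).$$
So for every $u\in X$, some point $u'\in(1-\rho)u+\rho X$ has been removed. That is, $\langle\hat g_t,u'-x_t\rangle>0$ for some $t$. Since $\|\hat g_t\|_*\le17/16+9/4\le4$ and $\|u-u'\|\le2\rho$,
$$\min_t\langle\hat g_t,x_t-u\rangle\le8\rho=\theta/8.$$
The sum in (8) is affine in each of $\lambda$ and $u$, and both range over compact convex sets. The minimax theorem now gives (8).

Let $\mathcal E$ be the event that, in every batch, every index is drawn between $8m/(9n)$ and $10m/(9n)$ times. By Lemma 11(f),
$$\mathbb P(\mathcal E^c)\le2nNe^{-m/(243n)}\le\theta/16.$$
On $\mathcal E$, there are numbers $c_{t,i}\in[0,1/4]$ such that
$$\hat g_t=g(x_t)+\big(w-g(a)\big)+\frac1n\sum_{i=1}^nc_{t,i}\big(g_i(x_t)-g_i(a)\big).$$
By (2) and Lemma 1,
$$\langle\hat g_t,x_t-x^*\rangle\ge\Phi(x_t)-\theta/8-\Phi(a)/4.$$
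Combining this with (8) at $u=x^*$ gives $\sum_t\lambda_t\Phi(x_t)\le\Phi(a)/4+\theta/4$ on $\mathcal E$. Since $\Phi\le2$, the event $\mathcal E^c$ adds at most $\theta/8$ to the expectation. This proves (3). ∎

## Appendix C. Proof of Lemma 8

In each part we bound the expected error on a random instance, which suffices. All the components below are convex and 1-Lipschitz in both norms.

**Part (a).** Draw independent uniform signs $s_1,\dots,s_k$. Let $q$ of the components equal
$$f(x)=\max_{j\le k}s_jx_j,$$
and let the others be zero. Then $F=(q/n)f$. Put $r=1/\sqrt k$ on the ball and $r=1$ on the cube. The point $-r(s_1,\dots,s_k,0,\dots,0)$ lies in $X$, so $\min_Xf\le-r$.

We select a subgradient of $f$ at $x$ by a scan. Inspect the coordinates $j\le k$ in decreasing order of $|x_j|$, breaking ties by index. Stop at the first $j$ with $s_jx_j\ge0$. This $j$ attains the maximum, and we return $s_je_j$. If the scan never stops, it has inspected every sign, and we return $s_je_j$ for the least maximizing $j$. In both cases, the value and the subgradient are determined by $x$ and the inspected signs.

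Condition on the algorithm's randomness, the sampled indices and all signs inspected so far. The remaining signs are still independent and uniform. Each newly inspected sign therefore stops the current scan with probability at least $1/2$. So a scan inspects at most two new signs in expectation.

A query hits a nonzero component with probability $q/n$, independently of the past, and then causes at most $B$ scans. The expected number of signs inspected in $T$ queries is thus at most $2BTq/n\le k/2$. By Markov's inequality, some sign $s_j$ remains uninspected with probability at least $1/2$. In that case $s_j\hat x_j\ge0$, and hence $f(\hat x)\ge0$, with conditional probability at least $1/2$. The expected error is at least $qr/(4n)$.

**Part (b).** Form $k\ell$ groups of $\lfloor n/(k\ell)\rfloor$ components, and set any remaining components to zero. Draw independent uniform signs $s_{j,b}$ for $j\in[k]$ and $b\in[\ell]$. Every component in group $(j,b)$ is $x\mapsto s_{j,b}x_j$. With $S_j=\sum_bs_{j,b}$,
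$$F(x)=\beta\sum_{j=1}^kS_jx_j,\qquad F(x^*)=-\beta\sum_{j=1}^k|S_j|,\qquad\beta=\frac{\lfloor n/(k\ell)\rfloor}n\ge\frac1{2k\ell}.$$

Let $T_j$ be the number of distinct sampled groups with first label $j$, and let $S_j'$ be the sum of their signs. The set of sampled groups is independent of the signs, and $\hat x$ does not depend on the unsampled signs. Since $|\hat x_j|\le1$,
$$\mathbb E[S_j\hat x_j]=\mathbb E[S_j'\hat x_j]\ge-\mathbb E|S_j'|\ge-\mathbb E\sqrt{T_j}.$$
Moreover, $\sum_j\sqrt{T_j}\le\sqrt{kT}\le k\sqrt{\ell/8}$. By Lemma 11(g), the expected error is at least
$$\beta k\big(\sqrt{\ell/2}-\sqrt{\ell/8}\big)\ge\frac1{\sqrt{32\ell}}.$$

**Part (c).** Draw independent uniform signs $s_1,\dots,s_k$. For each $j$, include $h+q$ copies of $x\mapsto s_jx_j$ and $h$ copies of $x\mapsto-s_jx_j$. Set the remaining components to zero. Then
$$F(\hat x)-F(x^*)=\frac qn\sum_{j=1}^k(1+s_j\hat x_j).$$

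We may give the algorithm the entire sampled function, without its index. Its observations are then independent and identically distributed, given the signs. For two sign vectors that differ only in coordinate $j$, the Kullback–Leibler divergence between the laws of one observation is
$$\frac qn\log\frac{h+q}h\le\frac{q^2}{nh}.$$
For $T$ observations it is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Since $\hat x_j\in[-1,1]$, its expectations under the two sign vectors differ by at most 1. Averaging over such pairs gives $\mathbb E[s_j\hat x_j]\ge-1/2$. Summing over $j$, the expected error is at least $kq/(2n)$. ∎

## Appendix D. Other Lemmas

**Lemma 11.** *The following facts are known.*

*(a) [15, Section 5] A linear functional of a log-concave random vector is log-concave. A centered real log-concave $Y$ with standard deviation $\sigma$ satisfies $\mathbb P(|Y|>t\sigma)\le e^{1-t}$ for all $t\ge0$.*

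*(b) [16] If $u$ has density proportional to $e^{-\alpha\|u\|_2^2/2}$ times a log-concave function, where $\alpha>0$, then $\operatorname{Var}\langle y,u\rangle\le\|y\|_2^2/\alpha$ for every $y$.*

*(c) [17] A halfspace whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume.*

*(d) [18] For every norm $\|\cdot\|$ on $\mathbb R^d$, there is a Euclidean norm $|\cdot|$ with $|x|\le\|x\|\le\sqrt d\,|x|$ for all $x$.*

*(e) [1] On a closed convex subset of a Euclidean unit ball, projected SGD with averaging, using $T$ unbiased subgradients of norm at most $G$, has expected error $O(G/\sqrt T)$.*

*(f) (Chernoff bound) If $Z$ is binomial and $0<\beta\le1$, then $\mathbb P(|Z-\mathbb EZ|\ge\beta\,\mathbb EZ)\le2e^{-\beta^2\mathbb EZ/3}$.*

*(g) [19] A sum $S$ of $\ell$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{\ell/2}$.*
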